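# A SHARP MOMENT THRESHOLD FOR MEDIAN-BASED SPATIAL AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A recent semiparametric spatial predictor adds a linear covariate term to a function of the median of the neighbouring responses. We ask whether such a predictor is ever the conditional mean given all the other data. Take three or more neighbours, a nonconstant Lipschitz function, and stationary fields with densities locally bounded above and below. We prove that a solution with a finite moment of order $p\ge1$ exists if and only if $p<2$. Under finite variance we bound the excess prediction risk from below. Without it, we construct solutions for a wide class of nonlinear autoregression functions. If one conditions only on the neighbours and the covariates at the site, bounded and finitely dependent solutions exist for every bounded symmetric function.

## 1. Introduction

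Spatial prediction usually proceeds by regressing the response at a site on the responses nearby. In time series, an autoregression also tells us how to generate the data, since it can be run forward. On a lattice it does not. Each response appears in the equations of its neighbours, and there may be no random field that satisfies all the equations together.

García Arancibia, Llop and Lovatto (2026) study a partially linear model whose nonparametric term is a function of the $k$ nearest responses. To reduce dimension, their kernel weights compare neighbourhood vectors through their medians. At a given site the fitted term is therefore a function of the median alone. For the neighbourhood mean, the autonormal scheme of Besag (1974) gives fields in which a predictor of this kind cannot be improved. We ask whether the median has a counterpart to that scheme.

Most work on compatibility prescribes entire conditional distributions (Besag, 1974; Arnold et al., 2001). In semiparametric regression, Gao et al. (2006) show that conditional normality forces an additive Markov model on the line to be linear. They and Lu et al. (2007) accordingly treat nonlinear specifications as approximations. Wang et al. (2026) prove by contraction that a simultaneous autoregression on a neighbourhood quantile has a solution. There the neighbours depend on the error at the site, so the equation does not prescribe a conditional mean.

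The closest results concern linear conditional means, a subject going back to Hammersley (1967); see also Bryc (2001) and Lu and Sun (2025). With finite variances, computing a covariance in two ways imposes a symmetry on the coefficients. Kingman (1985, 1986) showed that linear regressions can escape this symmetry when the variables are only integrable. The idea that second moments matter for compatibility is thus his. We know of no earlier result that decides existence for the median, or that constructs fields with a general prescribed nonlinear conditional mean.

This paper has three results. First, under finite variance and a mild density condition, a nonconstant median-based predictor is always improved by looking one step further, and we quantify the improvement. Second, an optimal median-based predictor does exist in fields having every moment of order below two. The construction also covers every bounded autoregression function and every coordinatewise contraction. Third, the model with local conditioning has bounded, finitely dependent solutions. Thus a median model can be correctly specified with light tails, although its predictor is then not optimal.

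Section 2 sets out the two versions of the model. Section 3 contains the assumptions and the theorems, and Section 4 discusses them. All proofs are in the Appendix.

## 2. Model and predictors

### 2.1 Local and full autoregressions

Fix a set $N\subset\mathbb Z^d\setminus\{0\}$ of $k\ge3$ lags, for instance the $k$ nearest neighbours of the origin with ties broken in any way. Put $N_0=N\cup\{0\}$ and $R=\max_{v\in N}|v|$, where distances on the lattice use the maximum norm. At a site $s$ we have a real response $Y_s$, a covariate vector $X_s$ and the neighbourhood vector $T_s=(Y_{s+v})_{v\in N}$. We write $\mathbb X$ for the whole covariate field and $Y_\Lambda=(Y_u)_{u\in\Lambda}$.

For a Borel function $r:\mathbb R^k\to\mathbb R$, the *local model* is

$$\mathbb E[Y_s\mid X_s,T_s]=X_s^T\beta+r(T_s).\tag{2.1}$$

This is the model of García Arancibia et al. (2026). Its predictor uses all the available information exactly when the *full model* holds:

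$$\mathbb E[Y_s\mid \mathbb X,\ Y_u,\ u\ne s]=X_s^T\beta+r(T_s).\tag{2.2}$$

Clearly (2.2) implies (2.1). Neither equation restricts the shape or the conditional variance of the errors.

### 2.2 Neighbourhood summaries and excess risk

Let $t_{(1)}\le\dots\le t_{(k)}$ be the ordered coordinates of $t$. We consider summaries that discard both extremes,

$$M(t)=\sum_{l=a}^{b}w_l\,t_{(l)},\qquad 2\le a\le b\le k-1,\tag{2.3}$$

where the weights are nonnegative, sum to one, and $w_b>0$. Put $m=b-a+1$. The median has $m=1$ for odd $k$ and $m=2$ for even $k$. Interpolated interior quantiles have $m\le2$, and trimmed means give larger values of $m$.

Let $\mathcal H_s$ be generated by the $X_u$ with $|u-s|\le R$ and the $Y_u$ with $0<|u-s|\le2R$. Define

$$\mathcal E=\mathbb E\Big[\big(\mathbb E[Y_0\mid\mathcal H_0]-X_0^T\beta-r(T_0)\big)^2\Big].$$

For square-integrable responses, $\mathcal E$ is the mean squared error saved by passing to the best predictor on this larger window. Under (2.2), $\mathcal E=0$.

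## 3. Assumptions and main results

### 3.1 Technical assumptions

Let $I$ be a compact interval of positive length.

1. The field $\{(Y_s,X_s)\}$ is strictly stationary and $\mathbb E\|X_0\|^2<\infty$.

2. For all finite $\Lambda,\Lambda'\subset\mathbb Z^d$, the conditional law of $Y_\Lambda$ given $X_{\Lambda'}=x$, restricted to $I^\Lambda$, has a density between $\kappa_{\Lambda,\Lambda'}(x)$ and $1/\kappa_{\Lambda,\Lambda'}(x)$. Here $\kappa_{\Lambda,\Lambda'}$ is positive and measurable.

3. We have $r=g\circ M$, where $g$ is Borel and is Lipschitz on $I$ with constant $L$. Its oscillation $\omega=\max_Ig-\min_Ig$ is positive.

4. There are $L_0\ge0$ and $\lambda_v\ge0$, with $\lambda=\sum_{v\in N}\lambda_v<1$, such that
$$|r(t)|\le L_0(1+|t|_{[2]})+\sum_{v\in N}\lambda_v|t_v|,$$
where $|t|_{[2]}$ is the second largest of the numbers $|t_v|$.

Under Assumption 2, we fix $\kappa_0>0$ such that $\mathbb P(\kappa_{\Lambda,\Lambda'}(X_{\Lambda'})\ge\kappa_0)\ge3/4$ for all $\Lambda,\Lambda'\subset[-2R,2R]^d$.

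**Remark 1.** Assumption 2 holds whenever the conditional densities are continuous and positive. Assumption 4 holds with $\lambda=0$ for every bounded $r$. Since $|M(t)|\le|t|_{[2]}$, it also holds with $\lambda=0$ for $r=g\circ M$ whenever $g$ grows at most linearly, whatever its slope. Finally, it holds for contractions, meaning $|r(t)-r(t')|\le\sum_v\lambda_v|t_v-t'_v|$ with $\lambda<1$.

### 3.2 Main results

We begin with the obstruction. It assumes neither (2.1) nor any mixing condition.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $q=\max(2,m)$ and suppose that $V=\mathbb E|Y_0-\mathbb EY_0|^q<\infty$. Then, for every $\beta$,*

$$\mathcal E\ \ge\ \omega^2\exp\{-C(1+V)\},$$

*where $C$ depends only on $N$, $M$, the length of $I$, $\kappa_0$ and $L/\omega$. In particular, (2.2) fails.*

**Remark 2.** The median of four neighbours shows the mechanism. The conditional covariance of two adjacent responses can be computed from the equation of either site. Suppose that the other three neighbours of one site lie within $t$ of each other, while those of the second site are spread out. One median is then almost frozen and the other is not. The two computations agree only if a conditional standard deviation is at least of order $1/t$. Such near ties have probability of order $t^2$, so each dyadic scale contributes a fixed amount to the variance.

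The next result goes in the opposite direction. Let $\alpha(S,S')$ be the strong mixing coefficient between the restrictions of $\{(Y_s,X_s)\}$ to $S$ and $S'$. Let $\alpha_X(h)$ be the supremum of the corresponding coefficients of $\mathbb X$ over sets at distance at least $h$.

**Theorem 2.** *Let $r$ satisfy Assumption 4. Let $\mathbb X$ be any stationary square-integrable covariate field, and fix $\beta$, $I$ and $\epsilon\in(0,1)$. On an extension of the probability space there is an integrable field $\{Y_s\}$ satisfying (2.2) and Assumptions 1 and 2, with the following properties.*

*(i) $\mathbb P(Y_s\ne U_s)\le\epsilon$, where the $U_s$ are independent, uniform on $I$, and independent of $\mathbb X$.*

*(ii) There are $C,c>0$ such that, for finite $S$ and any $S'$ at distance $h\ge1$ from $S$,*
$$\alpha(S,S')\le\alpha_X(h/3)+C|S|\exp(-c\log^3h).$$

*(iii) If $\lambda=0$, there is $C$ such that*
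$$\mathbb P(|Y_0|>y)\le y^{-2}\exp\{C(\log y)^{2/3}\},\qquad y\ge2.$$

The tail bound in (iii) gives every moment of order below two. Together with Theorem 1 and Remark 1, it answers our question.

**Corollary 1.** *Let $M$ be the median, or any summary (2.3) with $m\le2$. Let $g$ be Lipschitz on $\mathbb R$ and nonconstant on $I$. Fix $\beta$, a stationary square-integrable covariate field and $p\ge1$. The full model with $r=g\circ M$ has a solution satisfying Assumptions 1 and 2 and $\mathbb E|Y_0|^p<\infty$ if and only if $p<2$.*

**Remark 3.** The restrictions $k\ge3$ and $\lambda<1$ cannot be dropped. For two opposite neighbours the median equals the mean, and Gaussian solutions exist. For $\beta=0$ and $r(t)=1+k^{-1}\sum_vt_v$, which has $\lambda=1$, stationarity would give $\mathbb EY_0=1+\mathbb EY_0$. By contrast, Theorem 2 applies to $1+\operatorname{Med}(t)$ and to $10\operatorname{Med}(t)$.

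**Remark 4.** By (i), the solutions coincide with white noise at most sites, and their regression is carried by rare large values. They establish the threshold and are not proposed as models for data. Moving a mean with a small remote mass is the device of Bahadur and Savage (1956). Here each such correction disturbs the equations at other sites, so we repeat it on rapidly separating scales, in the spirit of Nash (1954).

Our last result shows that the local model does not need heavy tails.

**Theorem 3.** *There is $\epsilon_0>0$, depending only on $N$, with the following property. Let the $X_s$ be independent and identically distributed, and let $r$ be symmetric in its arguments. Suppose that, for some $\tau>0$,*
$$|X_0^T\beta|\le\epsilon_0\tau\ \text{ a.s.},\qquad |r|\le\epsilon_0\tau\ \text{ on }[-\tau,\tau]^k.$$
*Then (2.1) has a solution with values in $I=[-\tau,\tau]$ that satisfies Assumptions 1 and 2, and for which $\{(Y_s,X_s)\}$ is finitely dependent.*

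**Remark 5.** For bounded covariates, taking $\tau$ large covers every bounded symmetric $r$, and also $r=\rho\operatorname{Med}$ with $|\rho|\le\epsilon_0$. In the latter case, with $\tau$ fixed, the density bounds in the proof do not depend on $\rho$. Theorem 1 then gives $\mathcal E\ge c\rho^2$, whereas $\operatorname{Var}r(T_0)\le\rho^2\tau^2$. The signal missed by the median is therefore at least a fixed multiple of the signal it captures, however weak the dependence.

## 4. Conclusion and Discussion

Among fields with regular densities, the median has no finite-variance analogue of the autonormal scheme. The threshold is exactly the second moment, for every dimension, every neighbourhood of three or more sites, and every nonconstant Lipschitz link. Median-based prediction remains meaningful as a local regression. With finite variance, however, its errors always retain a component that can be predicted from a slightly larger window. The constants in Theorem 1 are not optimized and do not indicate how large this component is in applications.

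Two questions remain open. For summaries with $m\ge3$, our results place the critical moment between $2$ and $m$ without determining it. We also have not decided whether the local model has light-tailed solutions for arbitrarily steep unbounded links.

## A. Proofs of Theorems 1–3

Throughout, $\mu_s=X_s^T\beta$ and $\|\cdot\|_\infty$ is the supremum norm. Constants $C,c>0$ may change from line to line, and other auxiliary symbols are local to each argument.

### A.1 Some results for the proofs

The first lemma bounds a covariance from below without assuming monotonicity.

**Lemma 1.** *Let $Y$ be integrable, with a density between $\kappa$ and $1/\kappa$ on $[x-\ell,x+\ell]$. Let $\varphi$ be a Borel function with oscillation at most $\Omega$ that is constant on each side of $[x-\gamma,x+\gamma]$, where $\gamma\le\ell/2$. Put $\Delta=\varphi(+\infty)-\varphi(-\infty)$. If $4\gamma\Omega\le\kappa^2\ell|\Delta|$, then*
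$$|\operatorname{Cov}(Y,\varphi(Y))|\ge\kappa\ell^2|\Delta|/4.$$

*Proof.* Write $\varphi(y)=\varphi(-\infty)+\Delta\mathbf 1\{y>x\}+\psi(y)$. Then $|\psi|\le\Omega$, and $\psi$ vanishes outside $[x-\gamma,x+\gamma]$. Let $\bar y=\mathbb EY$ and $H=|\bar y-x|+\ell/2$. We have
$$\operatorname{Cov}(Y,\mathbf 1\{Y>x\})=\mathbb E[(Y-\bar y)\mathbf 1\{Y>x\}]=\mathbb E[(\bar y-Y)\mathbf 1\{Y\le x\}].$$
One of the two integrands is nonnegative. Restricting it to $[x,x+\ell]$ or $[x-\ell,x]$ gives the lower bound $\kappa\ell H$. On the other hand,
$$|\mathbb E[(Y-\bar y)\psi(Y)]|\le2\gamma\kappa^{-1}\Omega H\le\kappa\ell H|\Delta|/2.$$
The result follows because $H\ge\ell/2$. ∎

We next describe the approximations used for Theorem 2. Take $K_0\ge1$ with $I\subset[-K_0,K_0]$, and set
$$K_n=K_0B^{n^3},\qquad\gamma_n=K_n/K_{n+1},\qquad R_n=2^nR,\qquad C_0=2L_0+3.$$
Here $B\ge4$ is so large that $2C_0\sum_n\gamma_n\le\epsilon$. Let $\mu_s^n=\mu_s\mathbf 1\{|\mu_s|\le K_n\}$. Take auxiliary variables, independent of each other and of $\mathbb X$: $U_s$ uniform on $I$ and, for $n\ge1$, $\xi_s^n$ uniform on $[K_n/2,K_n]$ and $\zeta_s^n$ uniform on $[0,1]$.

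Start from $Y_s^0=U_s$. At stage $n\ge1$ each site receives a mark $J_s^n\in\{-1,0,1\}$. If $J_s^n=0$, then $Y_s^n=Y_s^{n-1}$. Otherwise the site *jumps* to $Y_s^n=J_s^n\xi_s^n$. Thus $|Y_s^n|\le K_n$. The history of the site is
$$H_s^n=(U_s,J_s^1,\xi_s^1,\dots,J_s^n,\xi_s^n).$$
Let $\mathcal F^n$ be generated by $\mathbb X$ and all the $H_u^n$, and let $\mathcal F_{-s}^n$ be generated by $\mathbb X$ and the $H_u^n$ with $u\ne s$. With $T_s^n$ the neighbourhood vector of $Y^n$, define
$$D_s^n=\mu_s^n+r(T_s^n)-\mathbb E[Y_s^n\mid\mathcal F_{-s}^n],\qquad
\pi_s^n=\frac{|D_s^n|}{\tfrac34K_{n+1}-Y_s^n\operatorname{sgn}D_s^n}.\tag{A.1}$$
The next marks are $J_s^{n+1}=\operatorname{sgn}(D_s^n)\mathbf 1\{\zeta_s^{n+1}\le\pi_s^n\}$.

Assumption 4 gives $|D_s^n|\le C_0K_n$, and the denominator in (A.1) is at least $K_{n+1}/2$. Since $\mathbb E\xi_s^{n+1}=\tfrac34K_{n+1}$, we obtain
$$\pi_s^n\le\frac{2|D_s^n|}{K_{n+1}}\le2C_0\gamma_n<1,\qquad
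\mathbb E[Y_s^{n+1}\mid\mathcal F^n]=Y_s^n+D_s^n.\tag{A.2}$$
The conditional expectation in (A.1) is always computed from the version given by the next lemma. In particular, the construction commutes with translations.

**Lemma 2.** *The conditional law of $H_s^n$ given $\mathcal F_{-s}^n$ has a version that depends only on covariates and other histories within distance $R_n$ of $s$, by the same rule for all $s$. Hence $D_s^n$ and $\pi_s^n$ depend only on covariates and histories within that distance.*

*Proof.* The claim is clear for $n=0$. Suppose that it holds for $n$. Let $\Xi_s$ consist of the $\xi_u^{n+1}$ with $u\ne s$ and the $\zeta_u^{n+1}$ with $|u-s|>R_n$. Put
$$\mathcal F'=\mathcal F_{-s}^n\vee\sigma(J_u^{n+1}:0<|u-s|\le R_n).$$
For $|u-s|>R_n$, the variables $D_u^n$ and $\pi_u^n$ are $\mathcal F_{-s}^n$-measurable. Therefore $\mathcal F'\subset\mathcal F_{-s}^{n+1}\subset\mathcal F'\vee\sigma(\Xi_s)$. As $\Xi_s$ is independent of $\mathcal F'\vee\sigma(H_s^{n+1})$, it suffices to condition on $\mathcal F'$.

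This adds finitely many discrete variables to $\mathcal F_{-s}^n$. By Bayes' formula, the previous conditional law of $H_s^n$ is multiplied by
$$\prod_{0<|u-s|\le R_n}\mathbb P(J_u^{n+1}=j_u\mid\mathcal F^n),$$
evaluated at the observed marks, and then normalized. On the null set where the normalizing constant vanishes, we keep the previous law. Each factor involves only sites within $2R_n$ of $s$. Finally, $(J_s^{n+1},\xi_s^{n+1})$ is appended according to its conditional law given $\mathcal F^n$, which involves only sites within $R_n$ of $s$. ∎

**Lemma 3.** *Let $\delta_n=\mathbb E|D_0^n|$. There is $C$ such that, for all $n$,*
$$\delta_{n+1}\le(\lambda+C2^{dn}\gamma_n)\,\delta_n+C/K_n.$$

*Proof.* Put $\bar\pi_n=\mathbb E\pi_0^n$. By (A.2) and (A.1),
$$\bar\pi_n\le2\delta_n/K_{n+1},\qquad \tfrac34K_{n+1}\bar\pi_n\le\delta_n+K_n\bar\pi_n.\tag{A.3}$$
Let $\phi=\operatorname{sgn}D_0^{n+1}$. It is $\mathcal F_{-0}^{n+1}$-measurable, so
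$$\delta_{n+1}=\mathbb E\big[\phi\,(\mu_0^{n+1}+r(T_0^{n+1})-Y_0^{n+1})\big].$$
Given $\mathcal F^n$, the variables $\phi$ and $Y_0^{n+1}$ are independent. By (A.2) we may thus replace $Y_0^{n+1}$ with $Y_0^n+D_0^n$, which gives
$$\delta_{n+1}\le\mathbb E|\mu_0^{n+1}-\mu_0^n|+\mathbb E|r(T_0^{n+1})-r(T_0^n)|+|\mathbb E[\phi G]|,\tag{A.4}$$
where $G=\mathbb E[Y_0^n\mid\mathcal F_{-0}^n]-Y_0^n$. The first term is at most $\mathbb E\mu_0^2/K_n$.

For the second term, let $\nu$ be the number of sites of $N$ that jump at stage $n+1$. If $\nu\le1$, then $|T_0^{n+1}|_{[2]}\le K_n$. Assumption 4 therefore gives
$$|r(T_0^{n+1})-r(T_0^n)|\le CK_n\mathbf 1\{\nu\ge1\}+L_0K_{n+1}\mathbf 1\{\nu\ge2\}+\sum_{v\in N}\lambda_v\xi_v^{n+1}|J_v^{n+1}|.$$
We have $\mathbb P(\nu\ge1)\le k\bar\pi_n$. Jumps are independent given $\mathcal F^n$, so (A.2) gives $\mathbb P(\nu\ge2)\le2k^2C_0\gamma_n\bar\pi_n$. The last sum has mean $\tfrac34\lambda K_{n+1}\bar\pi_n$. By (A.3), the second term of (A.4) is at most $\lambda\delta_n+CK_n\bar\pi_n$.

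For the third term, let $\phi'$ be obtained from $\phi$ by setting its arguments $J_u^{n+1}$, $0<|u|\le R_n$, equal to zero. Then $\phi'$ is measurable with respect to $\mathcal F_{-0}^n\vee\sigma(\Xi_0)$. Since $\Xi_0$ is independent of $\mathcal F^n$ and $\mathbb E[G\mid\mathcal F_{-0}^n]=0$, we have $\mathbb E[\phi'G]=0$. Moreover, $|G|\le2K_n$, and $\phi=\phi'$ unless one of those sites jumps. Hence
$$|\mathbb E[\phi G]|\le4(2R_n+1)^dK_n\bar\pi_n.$$
We conclude by using $K_n\bar\pi_n\le2\gamma_n\delta_n$. ∎

The last lemma solves the regression equation on a single neighbourhood. Let $\mathsf u$ denote the uniform law on $[-1,1]$, and also its finite products.

**Lemma 4.** *There is $C_k$ with the following property. If $\bar r$ is symmetric on $[-1,1]^k$ and $\|\bar r\|_\infty\le1/(2C_k)$, there is a symmetric function $F$ on $[-1,1]^{N_0}$ such that $\int F\,d\mathsf u=1$, $\|F-1\|_\infty\le2C_k\|\bar r\|_\infty$ and*
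$$\int y_0F(y_0,t)\,\mathsf u(dy_0)=\bar r(t)\bar F(t),\qquad\text{where }\ \bar F(t)=\int F(y_0,t)\,\mathsf u(dy_0).$$

*Proof.* For $v\in N_0$, let $y_{-v}$ be $y$ without its coordinate $v$, and set
$$P_vF(y)=3y_v\int x\,F(x,y_{-v})\,\mathsf u(dx),$$
with $x$ placed in coordinate $v$. These operators are commuting projections, bounded in the supremum norm.

For a bounded symmetric function $f$ of $k$ variables, put $f_v(y)=3y_vf(y_{-v})$. Then $P_vf_v=f_v$, and the symmetry of $f$ gives $P_vf_{v'}=P_{v'}f_v$. For nonempty $J\subset N_0$, the function $f_J=(\prod_{v'\in J}P_{v'})f_v$ is therefore the same for all $v\in J$. Define
$$Sf=\sum_{\emptyset\ne J\subset N_0}(-1)^{|J|-1}f_J.$$
This function is symmetric, has integral zero, and satisfies $\|Sf\|_\infty\le C_k\|f\|_\infty$. Since $P_0f_J=f_{J\cup\{0\}}$, the terms of $P_0Sf$ cancel in pairs, except for $J=\{0\}$. Thus $P_0Sf=f_0$, that is, $\int y_0\,Sf\,\mathsf u(dy_0)=f$.

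The map $F\mapsto1+S(\bar r\bar F)$ is a contraction, with constant at most $1/2$, on the bounded symmetric Borel functions. Its fixed point has norm at most $2$ and has all the stated properties. ∎

### A.2 Proofs

**Proof of Theorem 1.** After an increasing affine change of the responses we may take $I=[0,1]$, so that $\omega\le L$. We may also assume $\mathcal E<\infty$, and then $r(T_0)$ is square integrable.

*Step 1 (one covariance computed twice).* Choose $v\in N$. If $N\ne-N$, choose it so that $-v\notin N$. Put
$$A=N\setminus\{v\},\qquad A'=(v+N)\setminus\{0\},\qquad Z=Y_{A\cup A'},\qquad\mathcal G=\sigma(X_0,X_v,Z).$$
By Assumption 2 there are $\kappa\in(0,1]$ and an event $\Gamma\in\sigma(X_0,X_v)$, of probability at least $1/2$, with two properties. On $\Gamma$, the density of $Z$ given $(X_0,X_v)$ is at least $\kappa$ on $I^{A\cup A'}$. On $\Gamma\cap\{Z\in I^{A\cup A'}\}$, the density of $Y_v$ given $\mathcal G$ lies between $\kappa$ and $1/\kappa$ on $I$. One can take $\kappa=\kappa_0^2$, with $\kappa_0$ computed in the new units.

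Define
$$D_0=\mathbb E[Y_0\mid\mathcal G,Y_v]-\mu_0-r(T_0),\qquad D_v=\mathbb E[Y_v\mid\mathcal G,Y_0]-\mu_v-r(T_v).$$
The conditioning $\sigma$-fields are contained in $\mathcal H_0$ and $\mathcal H_v$, and each makes the corresponding predictor measurable. By Jensen's inequality, $\mathbb ED_0^2\le\mathcal E$ and $\mathbb ED_v^2\le\mathcal E$. Put
$$e^2=\mathbb E[D_0^2+D_v^2\mid\mathcal G],\qquad\sigma^2=\operatorname{Var}(Y_0\mid\mathcal G)+\operatorname{Var}(Y_v\mid\mathcal G).$$
Then $\mathbb Ee^2\le2\mathcal E$ and, because $q\ge2$, $\mathbb E\sigma^q\le2^{q/2}V$. Conditioning first on $Y_v$ and then on $Y_0$, we find
$$\operatorname{Cov}(r(T_0)+D_0,Y_v\mid\mathcal G)=\operatorname{Cov}(Y_0,Y_v\mid\mathcal G)=\operatorname{Cov}(Y_0,r(T_v)+D_v\mid\mathcal G).$$
By the Cauchy–Schwarz inequality,
$$|\operatorname{Cov}(r(T_0),Y_v\mid\mathcal G)|\le|\operatorname{Cov}(Y_0,r(T_v)\mid\mathcal G)|+e\sigma.\tag{A.5}$$

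*Step 2 (a level at which $g$ varies).* Set
$$\ell=\frac{\omega}{4L},\qquad h=\frac{\kappa^2\ell^2}{32},\qquad\eta=w_bh,\qquad\theta=\frac{\ell\eta}4.$$
The oscillation of $g$ on $[\ell,1-\ell]$ is at least $\omega-2L\ell=\omega/2$. Take two points that attain it, and move from the lower one towards the upper one in steps of length $\eta$. There are at most $1/\eta$ complete steps, and the remainder changes $g$ by at most $L\eta\le\omega/4$. So some $x\in[\ell,1-\ell]$ satisfies
$$|g(x+\eta)-g(x)|\ge\omega\eta/4.\tag{A.6}$$

*Step 3 (one summary moves and the other does not).* For $z\in\mathbb R^{k-1}$ and $2\le l\le k-1$, the $l$th order statistic of $(y,z)$ is the point of $[z_{(l-1)},z_{(l)}]$ nearest to $y$. Hence $y\mapsto M(y,z)$ is nondecreasing, takes values in $[z_{(a-1)},z_{(b)}]$, and is constant on each side of that interval. Its extreme values are $\sum_lw_lz_{(l-1)}$ and $\sum_lw_lz_{(l)}$.

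Define a configuration $z^*$ on $A$ by giving the values
$$x-h,\qquad x,\qquad x+h,\qquad x+2h$$
to $a-2$, $m$, $1$ and $k-1-b$ sites, respectively. We extend it to $A'$ as follows.

- If $N\ne-N$, put $z^*=x$ on $A'\setminus A$.
- If $N=-N$, then $|A|=|A'|$. Also $A\ne A'$, since adding $\{0,v\}$ to these sets gives the distinct translates $N_0$ and $v+N_0$. Place the value $x+h$ at a site of $A\setminus A'$. Copy the values on $A\setminus A'$ to $A'\setminus A$ by a bijection, replacing $x+h$ with $x$. The coordinates of $z^*_{A'}$ of ranks $a-1,\dots,b$ are then exactly the $m+1$ coordinates equal to $x$.

Let $Q$ be the cube with centre $z^*$ and half-side $\theta$. It is contained in $I^{A\cup A'}$. For $z\in Q$, consider $\varphi(y)=g(M(y,z_A))$. The extreme values of $M(\cdot,z_A)$ are within $\theta$ of $x$ and $x+\eta$. So $\varphi$ has oscillation at most $2L\eta$, and it is constant on each side of $[x-2h,x+2h]$. By (A.6),
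$$|\varphi(+\infty)-\varphi(-\infty)|\ge\omega\eta/4-2L\theta=\omega\eta/8.$$
Our choice of $h$ gives $4(2h)(2L\eta)=\kappa^2\ell\,\omega\eta/8$, so Lemma 1 applies. On $\Gamma\cap\{Z\in Q\}$, the left side of (A.5) is therefore at least $c_1L$, where $c_1=\kappa\ell^3\eta/8$.

If $N=-N$, let $W=(Z_{A'})_{(b)}-(Z_{A'})_{(a-1)}$. On $\{Z\in Q\}$, varying $Y_0$ changes $r(T_v)$ by at most $LW$. If $N\ne-N$, then $r(T_v)$ is $\mathcal G$-measurable, and we put $W=0$. In both cases (A.5) yields
$$c_1\le(W+e/L)\,\sigma\qquad\text{a.s. on }\Gamma\cap\{Z\in Q\}.\tag{A.7}$$

*Step 4 (summing over scales).* Let $t_j=\theta2^{-j}$ for $j\ge0$. We claim that there are $c_2>0$ and disjoint events
$$E_j\subset\Gamma\cap\{Z\in Q,\ W\le t_j\}\qquad\text{with}\qquad\mathbb P(E_j)\ge c_2t_j^q.$$
If $N=-N$, take $E_j=\Gamma\cap\{Z\in Q,\ t_j/2<W\le t_j\}$. The condition on $W$ holds if one of the $m+1$ central coordinates takes a value $y\in[x-\theta,x]$ and the other $m$ lie in $(y+t_j/2,y+t_j]$. This part of $Q$ has volume at least $ct_j^m\ge ct_j^q$. If $N\ne-N$, use instead the slabs of $Q$ in which a fixed coordinate of $z-z^*$ lies in $(t_j/2,t_j]$. The lower bound on the density of $Z$ proves the claim.

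Suppose that $\mathcal E\le c_2L^2t_n^{q+2}/4$ for some $n$. For $j\le n$, Markov's inequality gives $\mathbb P(e>Lt_j)\le c_2t_j^q/2$. On $E_j\cap\{e\le Lt_j\}$, (A.7) gives $\sigma\ge c_1/(2t_j)$. Summing over $j=0,\dots,n$, we get
$$2^{q/2}V\ge\mathbb E\sigma^q\ge(n+1)\,\frac{c_2}2\Big(\frac{c_1}2\Big)^q.$$
This is false for $n=\lceil CV\rceil$ with $C$ large enough. For that $n$ we must have $\mathcal E>c_2L^2t_n^{q+2}/4$. Since $L\ge\omega$, the theorem follows. ∎

**Proof of Theorem 2.** We use the fields $Y^n$ of Section A.1.

*Step 1 (the limit solves the model).* Since $\lambda<1$, $2^{dn}\gamma_n\to0$ and $\sum_n1/K_n<\infty$, Lemma 3 gives $\sum_n\delta_n<\infty$. By (A.3), $\sum_nK_{n+1}\bar\pi_n<\infty$. Each site therefore jumps finitely often almost surely, and
$$\mathbb E\sup_n|Y_s^n|\le K_0+\sum_nK_{n+1}\bar\pi_n<\infty.$$
Let $Y_s$ be the final value at $s$. Assumption 1 holds because the construction commutes with translations.

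Let $\phi$ be a bounded measurable function of $\mathbb X$ and of finitely many responses at sites other than $0$. By (A.1),
$$\big|\mathbb E\big[\phi(\mathbb X,Y^n)\,(\mu_0^n+r(T_0^n)-Y_0^n)\big]\big|\le\|\phi\|_\infty\,\delta_n.$$
Almost surely, the integrand equals $\phi(\mathbb X,Y)(\mu_0+r(T_0)-Y_0)$ for all large $n$. It is dominated by an integrable variable because $r$ grows at most linearly. The limit thus has mean zero, and a monotone class argument gives (2.2).

*Step 2 (densities).* By (A.2), a site ever jumps with probability at most $\epsilon$, which is (i). A site that has jumped has absolute value at least $K_1/2>K_0$. So $Y_\Lambda\in I^\Lambda$ exactly when no site of $\Lambda$ ever jumps, and then $Y_\Lambda=U_\Lambda$. Given $\mathcal F^0$, this event has probability at least
$$\prod_n(1-2C_0\gamma_n)^{|\Lambda|}\ge(1-\epsilon)^{|\Lambda|}.$$
On $I^\Lambda$, the density of $Y_\Lambda$ given $\mathbb X$ is thus the uniform density times a factor in $[(1-\epsilon)^{|\Lambda|},1]$. Averaging over the covariates outside $\Lambda'$ gives Assumption 2.

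*Step 3 (mixing).* By Lemma 2, $Y_u^n$ depends only on covariates and auxiliary variables within distance $R_0+\dots+R_{n-1}<R_n$ of $u$. Moreover,
$$\mathbb P(Y_u\ne Y_u^n)\le\sum_{l\ge n}\bar\pi_l\le CB^{-n^3}.$$
For each $t\ge1$, then, $Y_u$ agrees with a function of the variables within distance $t/3$ of $u$, except on an event of probability at most $\chi(t)=C\exp(-c\log^3t)$.

Use this approximation with $t=h$ for $u\in S$, and with $t=\operatorname{dist}(u,S)$ for $u\in S'$. The probability that any approximation fails is at most
$$|S|\chi(h)+|S|\sum_{|u|\ge h}\chi(|u|)\le C'|S|\exp(-c'\log^3h).$$
The two approximating families depend on sets of sites at distance at least $h/3$. The auxiliary variables on these two sets are independent of each other and of $\mathbb X$. Conditioning on them shows that the families have mixing coefficient at most $\alpha_X(h/3)$. This proves (ii).

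*Step 4 (tails).* Let $\lambda=0$ and $u_n=K_n\delta_n$. Lemma 3 gives
$$u_{n+1}\le C2^{dn}u_n+C/\gamma_n,\qquad 1/\gamma_n\le B^{3(n+1)^2}.$$
By induction, $u_n\le e^{C(n+1)^2}$ for a sufficiently large $C$. By (A.3),
$$\bar\pi_n\le\frac{2u_n}{\gamma_nK_{n+1}^2}\le e^{C(n+1)^2}K_{n+1}^{-2}.$$
The ratio of consecutive terms on the right tends to zero. For $K_n\le y<K_{n+1}$ it follows that
$$\mathbb P(|Y_0|>y)\le\sum_{l\ge n}\bar\pi_l\le Ce^{C(n+1)^2}y^{-2}.$$
Since $n^3\log B\le\log y$, this is (iii), after enlarging $C$ to cover bounded $y\ge2$. ∎

**Proof of Theorem 3.** Rescale so that $\tau=1$. Put $\bar r=r+\mathbb E\mu_0$ and $\tilde\mu_s=\mu_s-\mathbb E\mu_0$, both of which are bounded by $2\epsilon_0$. For small $\epsilon_0$, let $F$ be given by Lemma 4. A locally consistent law need not extend to a stationary field (Goldstein et al., 2017), so we build the extension explicitly.

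*Step 1 (a perturbation on one patch).* Let $\mathsf E_v$ denote integration of coordinate $v$ against $\mathsf u$. The decomposition of Hoeffding (1948) is
$$F(y)=1+\sum_{\emptyset\ne J\subset N_0}\psi_{|J|}(y_J),\qquad
\psi_{|J|}(y_J)=\Big(\prod_{v\in J}(1-\mathsf E_v)\prod_{v\notin J}\mathsf E_v\Big)F(y).$$
Because $F$ is symmetric, each kernel $\psi_j$ is symmetric and depends on $J$ only through its size $j$. It integrates to zero in each variable, and $\|\psi_j\|_\infty\le2^j\|F-1\|_\infty$.

Call two nonempty subsets of $N_0$ equivalent if one is a translate of the other. Let $\mathcal J$ contain one set from each class, and define
$$\Psi(x,y)=\sum_{J\in\mathcal J}\psi_{|J|}(y_J)+3xy_0\bar F(y_N),\qquad y\in[-1,1]^{N_0}.$$
Then $\int\Psi(x,\cdot)\,d\mathsf u=0$ and $|\Psi(\tilde\mu_s,\cdot)|\le C\epsilon_0$, with $C$ depending only on $k$. Put $\pi=(8R+1)^{-d}$ and take $\epsilon_0$ so small that $C\epsilon_0\le\pi/2$.

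*Step 2 (placing the patches).* Give the sites independent uniform labels, independent of $\mathbb X$. Call $s$ a centre if its label is the largest within distance $4R$, which has probability $\pi$. Centres are more than $4R$ apart. Their patches $s+N_0$ are therefore disjoint, and at most one of them meets $N_0$.

Given $\mathbb X$ and the centres, draw the responses on each patch with $\mathsf u$-density $1+\Psi(\tilde\mu_s,\cdot)/\pi$. Draw every other response from $\mathsf u$, and make all these draws independently. The result can be written as a translation-equivariant, finite-range function of independent identically distributed variables. It is thus stationary and finitely dependent. The conditional $\mathsf u$-density of $Y_\Lambda$ is a product of at most $|\Lambda|$ factors in $[1/2,3/2]$, which gives Assumption 2.

*Step 3 (the regression).* Averaging over the centres, the $\mathsf u$-density of $Y_{N_0}$ given $\mathbb X$ is
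$$1+\sum_s\int\Psi(\tilde\mu_s,y_{s+N_0})\,\mathsf u\big(dy_{(s+N_0)\setminus N_0}\big).$$
A term $\psi_{|J|}(y_{s+J})$ survives the integration only if $s+J\subset N_0$. Every nonempty subset of $N_0$ equals $s+J$ for exactly one pair $(s,J)$ with $J\in\mathcal J$. These terms therefore sum to $F-1$.

The covariate terms with $s\ne0$ vanish when we average over $X_s$. So the density of $(Y_0,T_0)$ given $X_0$ is
$$F(y_0,t)+3\tilde\mu_0y_0\bar F(t).$$
Its integral in $y_0$ is $\bar F(t)$. By Lemma 4, its first moment in $y_0$ is $(\bar r(t)+\tilde\mu_0)\bar F(t)$. The ratio is $r(t)+X_0^T\beta$, which is (2.1). ∎
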